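\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\newcommand{\Real}{{\mathbb R}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\sm}{\operatorname{sm}}

\title{On the Cost of Stable Acceleration:\\ ADMM versus Deterministic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the sum of a smooth convex function and a strongly convex function with condition number $\kappa$, the standard ADMM reduces the duality gap by a fixed factor in $O(\sqrt\kappa)$ iterations. It is also stable: its output is Lipschitz in the linear term of the objective, with essentially the same constant as the exact solution. We ask what these guarantees cost when the smooth function can only be linearized. For small perturbations of size $\eta\le 1/\kappa$, in dimension at least a fixed power of $1/\eta$, every deterministic gradient method is shown to need
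\[
\Omega\big(\min\{\kappa,\ \sqrt\kappa\,\ln(1/\eta)\}\,/\ln\ln(1/\eta)\big)
\]
evaluations. This is tight up to the $\ln\ln$ factor. It follows that the factor $\ln^2 n$ in Attia and Koren's uniformly stable accelerated method is necessary up to a power of $\ln\ln n$. This consequence holds in high dimension, for deterministic methods that make between $\ln^2 n$ and $n^{1/4}$ first-order queries to the empirical risk of $n$ samples.
\end{abstract}

\section{Introduction}
We study the family of problems
\begin{equation}
\begin{aligned}
\min_{w,v\in\Real^d}&\ [\phi(w)+g(v)-b^\top v]\\
\text{subject to}&\ \ w-v=0 ,
\end{aligned}
\label{eq:problem}
\end{equation}
in which the vector $b$ represents the data. The objective is scaled so that the closed function $g$ is $1$-strongly convex. The convex function $\phi$ is $\kappa$-smooth, so $\kappa\ge1$ is the condition number. The solution is a $1$-Lipschitz function of $b$.

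Algorithm~\ref{algo:admm} is the standard Alternating Direction Method of Multipliers (ADMM) for \eqref{eq:problem}. Its line 4 minimizes $\phi$ plus a quadratic exactly. Linearized ADMM replaces $\phi$ in that line by a quadratic model built from $\nabla\phi(w^{t-1})$.

\begin{algorithm}
\begin{algorithmic}[1]
\STATE Set $w^0=\alpha^0=0$, $\rho=\sqrt\kappa$, $\theta=1/\sqrt\kappa$
\FOR{$t=1,\ldots,T$}
\STATE $v^t=\arg\min_v\,[g(v)-(b+\alpha^{t-1})^\top v+\frac\rho2\|w^{t-1}-v\|^2]$
\STATE $w^t=\arg\min_w\,[\phi(w)+(\alpha^{t-1})^\top w+\frac\rho2\|w-v^t\|^2]$
\STATE $\alpha^t=\alpha^{t-1}+\rho(w^t-v^t)$
\ENDFOR
\STATE \textbf{Output:} the averages $\bar v^T,\bar\alpha^T$ of $v^t,\alpha^t$ with weights proportional to $(1+\theta)^t$
\end{algorithmic}
\caption{Standard ADMM}
\label{algo:admm}
\end{algorithm}

Tang and Zhang \cite{tang} showed that the iteration count scales as $\sqrt\kappa$ for the standard method and as $\kappa$ for the linearized one. They suggested that extra acceleration steps could help the latter. As far as the rate is concerned this is correct, because accelerated gradient methods also scale as $\sqrt\kappa$. The exact subproblem then appears to have no worst case advantage.

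We show that it has one. ADMM is fast and stable at the same time: if $b$ moves by $\eta$, its output moves by $O(\eta)$. Gradients give this property in two known ways. One can take $O(\kappa)$ unaccelerated steps. One can also run an accelerated method for $O(\sqrt\kappa\ln(1/\eta))$ steps, until it is within $\eta$ of the solution, although only constant accuracy is wanted. Our main theorem says that, up to a factor $\ln\ln(1/\eta)$, nothing better is possible. It holds for small $\eta\le1/\kappa$, in dimension polynomial in $1/\eta$, for all deterministic methods that see $\phi$ through values and gradients.

The same obstruction appears in learning theory. Attia and Koren \cite{attia22} gave a uniformly stable method for smooth empirical risk minimization with error $O(\ln^2 n/T^2)$, and asked whether the logarithmic factor can be removed. We answer the Euclidean case of this question in the negative, for deterministic methods with first-order access to the empirical risk in high dimension. We also show that the exponent $2$ is the right one when $\ln^2n\le T\le n^{1/4}$.

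Earlier work is discussed in Section~\ref{sec:related}. The upper and lower bounds are stated in Section~\ref{sec:main} and applied to uniform stability in Section~\ref{sec:erm}. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Related Work on ADMM and Stable Gradient Methods}
\label{sec:related}

\subsection{Results for ADMM}
Linear rates for ADMM with one smooth term and one strongly convex term are given in \cite{davis,tang}, and for a related primal-dual method in \cite{chambolle}. The nonexpansiveness of the underlying splitting goes back to \cite{lions}. Our Theorem~\ref{thm:admm} combines these ideas, using the duality gap inequality of \cite{tang}. It is included as a benchmark.

Momentum was added to linearized ADMM in \cite{ouyang}. For smooth finite sums, Woodworth and Srebro \cite{woodworth} proved that proximal oracles do not improve on gradient oracles in the worst case. These results measure accuracy alone. Our separation between the two oracles comes from requiring stability as well.

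\subsection{Results for Gradient Methods}
Uniform stability was introduced in \cite{bousquet}. With $n$ samples and smooth convex Lipschitz losses, $T$ gradient steps are $O(T/n)$-stable \cite{hardt}. Chen, Jin and Yu \cite{chen} proved that Nesterov's method is $O(T^2/n)$-stable on quadratics, and that this level of stability forces an error $\Omega(1/T^2)$.

The two closest papers are by Attia and Koren. In \cite{attia21} they showed that Nesterov's method is exponentially unstable on general smooth convex functions. That lower bound concerns one algorithm. In \cite{attia22} they recovered stability by solving regularized problems to a precision proportional to $1/n$. The same device is used in \cite{zhang} to obtain reproducibility in the sense of \cite{ahn}, again at a logarithmic cost. We know of no published lower bound showing that this cost is needed. The trade-offs in \cite{devolder,mohammadi} concern inexact or noisy gradients, whereas our oracle is exact.

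Our proof borrows several tools. Resisting oracles and chains of affine pieces come from \cite{nemirovski}, and smoothed chains from \cite{guzman}. Random embeddings and the treatment of distant queries follow \cite{woodworth}. The extension of finitely many answers to a smooth convex function is that of \cite{taylor}. Separating two runs by a small change in curvature is the idea of \cite{attia21}, and perturbing gradients in fresh directions is used in \cite{ahn}. The new ingredient is Lemma~\ref{lem:block}, which forces a method to pay separately at each of many length scales.

\section{Main Results}
\label{sec:main}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean, $\|x\|_K^2=x^\top Kx$, and $y_+=\max(y,0)$. The letters $c$ and $C$ denote positive absolute constants. For a differentiable function $h$, write
\[
D_h(x,x')=h(x')-h(x)-\nabla h(x)^\top(x'-x).
\]
A convex $h$ is $\kappa$-smooth if $D_h(x,x')\le\frac\kappa2\|x'-x\|^2$. In that case $D_h(x,x')\ge\frac1{2\kappa}\|\nabla h(x')-\nabla h(x)\|^2$.

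The primal objective, dual objective and duality gap of \eqref{eq:problem} are
\[
P_b(v)=\phi(v)+g(v)-b^\top v,\quad
Q_b(\alpha)=-\phi^*(-\alpha)-g^*(\alpha+b),\quad
\cG_b(v,\alpha)=P_b(v)-Q_b(\alpha).
\]
An instance $(\phi,g,b)$ is \emph{admissible} if $\cG_b(0,0)\le1$. Its solution $v_*$ then satisfies $\|v_*\|^2\le2$. Consider a method with output $\hat v(b)$, where $\phi$ and $g$ are left implicit.
\begin{itemize}
\item It is \emph{accurate} if $P_b(\hat v(b))-\min P_b\le1/200$ on every admissible instance.
\item It is \emph{$(\eta,M)$-stable} if $\|\hat v(b)-\hat v(b')\|\le M\eta$ whenever $(\phi,g,b)$ and $(\phi,g,b')$ are admissible and $\|b-b'\|\le\eta$.
\end{itemize}
Stability is required at the single scale $\eta$, and the method may be tuned to that scale.

A \emph{deterministic gradient method with $T\ge1$ queries} knows $\kappa$, $g$ and $b$. It evaluates $(\phi,\nabla\phi)$ at $T$ adaptively chosen points of $\Real^d$ and then returns a point. The queries and the output may be any Borel functions of $b$ and the earlier answers. This covers linearized ADMM with any momentum, restart or line search rule. It also covers ADMM with line 4 solved by inner gradient steps, each of which counts as a query.

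\subsection{Standard ADMM}
\begin{theorem}
\label{thm:admm}
Let $\phi$ be convex and $\kappa$-smooth, and let $g$ be closed and $1$-strongly convex. For all $T\ge1$ and all $b,b'$, the output of Algorithm~\ref{algo:admm} satisfies
\[
\big((1+\theta)^T-5\big)\,\cG_b(\bar v^T,\bar\alpha^T)\le4\,\cG_b(0,0),
\qquad
\|\bar v^T(b)-\bar v^T(b')\|\le\sqrt2\,\|b-b'\| .
\]
In particular, with $T=\lceil10\sqrt\kappa\rceil$ it is accurate and $(\eta,\sqrt2)$-stable for every $\eta>0$.
\end{theorem}

\subsection{Linearized Methods}
The two known routes to stability give the following bound.
\begin{theorem}
\label{thm:upper}
For $0<\eta\le1/2$ there is an accurate and $(\eta,2)$-stable deterministic gradient method with at most $C\min\{\kappa,\sqrt\kappa\ln(1/\eta)\}$ queries.
\end{theorem}
\begin{proof}
The proximal gradient method with step $1/\kappa$, started at $0$, has error at most $\kappa\|v_*\|^2/(2T)$ \cite[Section 10.4]{beck}. The difference of two runs obeys $(\kappa+1)\|\Delta v^t\|\le\kappa\|\Delta v^{t-1}\|+\|b-b'\|$, so $\|\Delta v^t\|\le\|b-b'\|$. This gives the first term.

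For the second, move $\frac12\|v\|^2$ from $g$ to $\phi$ and use the accelerated method of \cite[Section 10.7.7]{beck}. Its error is at most
\[
\big(1-(\kappa+1)^{-1/2}\big)^T\big(P_b(0)-\min P_b+\tfrac12\|v_*\|^2\big).
\]
Run it until this is at most $\min\{1/200,\eta^2/8\}$. The output is then within $\eta/2$ of the solution, which is $1$-Lipschitz in $b$.
\end{proof}

\subsection{Lower Bounds}
The lower bounds use only instances with $g(v)=\frac12\|v\|^2$ and $\|b\|=1$. In this subsection, accuracy and stability need to hold only on those instances. Such an instance is a single subproblem of the kind solved in line 4 of Algorithm~\ref{algo:admm}.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $T\ge1$, $J\ge C$ and $1\le S\le J$ be integers, let $\eta>0$, and assume
\[
\kappa\ge C\,S^4\Big(\frac{T^2}{J^2}+T\ln J\Big),\qquad
\eta^2\kappa\le J^{-26J},\qquad d\ge(\kappa/\eta)^C .
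\]
For every accurate deterministic gradient method with $T$ queries on $\Real^d$, there are admissible instances $(\phi,\frac12\|\cdot\|^2,b)$ and $(\phi,\frac12\|\cdot\|^2,b')$ with unit vectors $b,b'$ such that
\[
\|b-b'\|\le\eta,\qquad \|\hat v(b)-\hat v(b')\|\ge2^{S/2-1}\,\eta .
\]
\end{theorem}

\begin{corollary}
\label{cor:lower}
Let $0<\eta\le\min\{c,1/\kappa\}$ and $\Lambda=\ln(1/\eta)$. Let $M\ge2$ satisfy $\ln M\le c\Lambda/\ln\Lambda$, and let $d\ge\eta^{-C}$. Every accurate and $(\eta,M)$-stable deterministic gradient method on $\Real^d$ has
\[
T\ \ge\ \frac{c}{\ln\Lambda}\,\min\Big\{\frac{\sqrt\kappa\,\Lambda}{\ln^2M},\ \frac{\kappa}{\ln^4M}\Big\}.
\]
\end{corollary}
\begin{proof}
Take $J=\lfloor\Lambda/(26\ln\Lambda)\rfloor$ and $S=\lceil2\log_2M\rceil+3\le9\ln M$. For small $c$, the integer $J$ is large and $S\le J$. Also $\eta^2\kappa\le\eta\le J^{-26J}$ and $2^{S/2-1}>M$. The first displayed assumption of Theorem~\ref{thm:lower} must therefore fail. Solving for $T$ gives the claim.
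\end{proof}

For constant $M$, Corollary~\ref{cor:lower} matches Theorem~\ref{thm:upper} up to the factor $\ln\Lambda$. The bound for ADMM does not depend on $\eta$ at all.

The idea of the proof is as follows. Convexity leaves room of order $\eta^2$ in function value between two runs on nearby inputs. Within this room, their gradients may differ. An accurate method adds up gradients with a large total weight, so it amplifies these differences unless it has first averaged them out. Averaging them out at one length scale means traversing a chain of affine pieces, which takes about $\sqrt\kappa$ queries.

We put a chain at each of $J$ scales. Progress along a coarse chain moves the queries away from the region where the finer chains have been explored, so the scales cannot be served in parallel. Some scale effectively receives only $T/J$ queries, and the two runs are made to differ there. Finally, $S$ copies of the construction are placed in series, each doubling the squared distance between the runs.

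\section{Consequences for Uniform Stability}
\label{sec:erm}
Consider losses $\ell(\cdot\,;z)$ that are convex, $1$-smooth and $1$-Lipschitz on the unit ball of $\Real^d$. A \emph{first-order learner} makes $T\ge1$ deterministic, adaptive queries to the value and gradient of the empirical risk $\frac1n\sum_i\ell(\cdot\,;z_i)$. It then returns a point of the ball. It has \emph{error $\epsilon$} if this point minimizes the empirical risk over the ball to within $\epsilon$. It is \emph{$\beta$-uniformly stable} if replacing one sample changes $\ell(\text{output};z)$ by at most $\beta$ for every $z$. Both properties are required for all such losses and all samples.

Error $\epsilon$ together with stability $O(1/(\epsilon n))$ is attained by gradient descent with $O(1/\epsilon)$ queries \cite{hardt}. It is also attained by the method of \cite{attia22} with $O(\epsilon^{-1/2}\ln n)$ queries. For $\epsilon\ge n^{-1/2}$, the better of the two is optimal up to a factor $\ln\ln n$.

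\begin{corollary}
\label{cor:erm}
Let $n\ge C$, $d\ge n^C$ and $n^{-1/2}\le\epsilon\le1/6400$. Let $M\ge2$ satisfy $\ln M\le c\ln n/\ln\ln n$. Every first-order learner with error $\epsilon$ that is $M/(\epsilon n)$-uniformly stable has
\[
T\ \ge\ \frac c{\ln\ln n}\,\min\Big\{\frac{\ln n}{\sqrt\epsilon\,\ln^2M},\ \frac1{\epsilon\ln^4M}\Big\}.
\]
\end{corollary}
\begin{proof}
Put $\kappa=1/(3200\epsilon)\ge2$, $\lambda=1/(16\kappa)$ and $\eta=2\kappa/n$. Then $\eta\le1/\kappa$ and $\sqrt n\le1/\eta\le n$. Given an admissible instance with $g=\frac12\|\cdot\|^2$ and $\|b\|=1$, define
\[
\ell(x;z)=\lambda\big[\phi(2x)+2\|x\|^2\big]-z^\top x,\qquad\|z\|\le\tfrac12 .
\]
Admissibility gives $\phi(0)-\inf\phi\le\frac12$, so $\|\nabla\phi(0)\|\le\sqrt\kappa$. Hence $\|\nabla\phi(2x)\|\le3\kappa$ on the unit ball, and the loss is $1$-smooth and $1$-Lipschitz there.

If the sample mean is $2\lambda b$, the empirical risk is $\lambda P_b(2x)$. Its unconstrained minimizer lies in the ball. Since $\epsilon=\lambda/200$, twice the learner's output defines an accurate deterministic gradient method $\hat v$.

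Let $\|b-b'\|\le\eta$. Take $n$ samples equal to $2\lambda b$, and replace one of them by $2\lambda b+2\lambda n(b'-b)$. This vector has norm at most $\frac12$, and the new mean is $2\lambda b'$. Comparing $z$ with $-z$ shows that $\sup_z|\ell(x;z)-\ell(x';z)|\ge\frac12\|x-x'\|$. Therefore $\|\hat v(b)-\hat v(b')\|\le4M/(\epsilon n)=6400M\eta$. Now apply Corollary~\ref{cor:lower}.
\end{proof}

The question in \cite{attia22} is posed for stability of order $T^2/n$, where their method has error $O(\ln^2n/T^2)$.

\begin{corollary}
\label{cor:ak}
Fix $C_0\ge1$. Let $n$ be large enough in terms of $C_0$, let $d\ge n^C$, and let $\ln^2n\le T\le n^{1/4}$. No $(C_0T^2/n)$-uniformly stable first-order learner with $T$ queries has error
\[
\frac{c\,\ln^2n}{T^2\,(\ln\ln n)^6}.
\]
\end{corollary}
\begin{proof}
Suppose the error is $\epsilon=K/T^2$ with $K=c_0\ln^2n/(\ln\ln n)^6$. For large $n$, Corollary~\ref{cor:erm} applies with $M=C_0K$, and $\ln M\le3\ln\ln n$. It gives
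\[
T\ge c\,\min\Big\{\frac{T}{9\sqrt{c_0}},\ \frac{T^2\ln\ln n}{81\,c_0\ln^2n}\Big\}.
\]
Since $T\ge\ln^2n$, this is false for a small absolute constant $c_0$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Momentum restores the rate that ADMM loses when it is linearized, but it does not restore the stability. For deterministic gradient methods in high dimension and small $\eta\le1/\kappa$, having both costs $\min\{\kappa,\sqrt\kappa\ln(1/\eta)\}$ queries, up to a factor $\ln\ln(1/\eta)$. The standard ADMM needs $O(\sqrt\kappa)$ iterations.

The result is asymptotic, and its constants are very large. We do not know whether the $\ln\ln$ factors can be removed. The hard function depends on the method, so the proof does not cover randomized methods. It also does not cover learners that query the individual losses.

\appendix

\section{Proof of Theorem~\ref{thm:admm}}
Write $g_b(v)=g(v)-b^\top v$. Lines 3--5 of Algorithm~\ref{algo:admm} give $\alpha^t=-\nabla\phi(w^t)$ and
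\[
s^t:=\alpha^{t-1}+\rho(w^{t-1}-v^t)=\alpha^t+\rho(w^{t-1}-w^t)\in\partial g_b(v^t).
\]
Fix $(v,\alpha)$ and put $I_t=(s^t-\alpha)^\top(v^t-v)-(\alpha^t-\alpha)^\top(w^t-v)$. Expanding squares and using line 5,
\[
2I_t=\rho\big(\|w^{t-1}-v\|^2-\|w^t-v\|^2-\|w^{t-1}-v^t\|^2\big)+\rho^{-1}\big(\|\alpha^{t-1}-\alpha\|^2-\|\alpha^t-\alpha\|^2\big).
\]
Let $\Phi_t=\|w^t-v\|^2+\frac{1+\theta}\kappa\|\alpha^t-\alpha\|^2$. Since $\rho\|w^{t-1}-v^t\|^2+\|v^t-v\|^2\ge\frac\rho{1+\rho}\|w^{t-1}-v\|^2$, we get
\begin{equation}
I_t-\frac12\|v^t-v\|^2-\frac1{2\kappa}\|\alpha^t-\alpha\|^2\le\frac\rho2\Big(\frac{\Phi_{t-1}}{1+\theta}-\Phi_t\Big).
\label{eq:admm-step}
\end{equation}

\paragraph{Duality gap.}
Let $\cL(v,\alpha)=g_b(v)-\alpha^\top v-\phi^*(-\alpha)$. The functions $g_b$ and $\phi^*$ are strongly convex with moduli $1$ and $1/\kappa$. So the left side of \eqref{eq:admm-step} is at least $\cL(v^t,\alpha)-\cL(v,\alpha^t)$. Multiply by $(1+\theta)^t$ and sum over $t$. The weights sum to at least $\rho((1+\theta)^T-1)$, so Jensen's inequality gives
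\[
\cL(\bar v^T,\alpha)-\cL(v,\bar\alpha^T)\le\frac{\|v\|^2+\|\alpha\|^2/\kappa}{(1+\theta)^T-1}.
\]
Choose $\alpha=-\nabla\phi(\bar v^T)$ and $v=\nabla g_b^*(\bar\alpha^T)$. The left side becomes $\cG_b(\bar v^T,\bar\alpha^T)$. Let $(v_*,\alpha_*)$ be the saddle point. Smoothness of $\phi$ and $g_b^*$, and strong convexity of $P_b$ and $-Q_b$, give respectively
\[
\|v-v_*\|^2+\|\alpha-\alpha_*\|^2/\kappa\le2\cG_b(\bar v^T,\bar\alpha^T),\qquad
\|v_*\|^2+\|\alpha_*\|^2/\kappa\le2\cG_b(0,0).
\]
Hence $\|v\|^2+\|\alpha\|^2/\kappa\le4\cG_b(\bar v^T,\bar\alpha^T)+4\cG_b(0,0)$, which proves the first claim. For $T\ge10\sqrt\kappa$ we have $(1+\theta)^T\ge2^{10}$, so the method is accurate.

\paragraph{Stability.}
Inequality \eqref{eq:admm-step} used only linear relations among the iterates. It therefore holds, with $(v,\alpha)=(0,0)$, for the differences $\Delta w^t,\Delta v^t,\Delta\alpha^t,\Delta s^t$ of two runs. We have
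\[
(\Delta s^t+\Delta b)^\top\Delta v^t\ge\|\Delta v^t\|^2,\qquad-(\Delta\alpha^t)^\top\Delta w^t\ge\|\Delta\alpha^t\|^2/\kappa .
\]
So the left side of \eqref{eq:admm-step} is at least $-\frac12\|\Delta b\|^2$, and $\Phi_t\le\Phi_{t-1}/(1+\theta)+\theta\|\Delta b\|^2$. Since $\Phi_0=0$, it follows that $\Phi_t\le2\|\Delta b\|^2$. The same two inequalities give
\[
(1+\rho)\|\Delta v^t\|\le\|\Delta b\|+\|\Delta\alpha^{t-1}+\rho\Delta w^{t-1}\|\le\|\Delta b\|+\rho\sqrt{\Phi_{t-1}} .
\]
Thus $\|\Delta v^t\|\le\sqrt2\|\Delta b\|$ for every $t$, and the same holds for the average.

\section{Proof of Theorem~\ref{thm:lower}}
We count the output as a final query, so that $T$ now denotes the total number of points. This changes only the constant $C$. Set
\[
\delta=\frac1{40S},\qquad A=20\sqrt S,\qquad G=20\Big(\frac{T^2}{J^2}+T\ln J\Big),\qquad L=\frac{9A^4G}{\delta^2}.
\]
The ratio $L/G$ is an absolute multiple of $S^4$, and $S\le J$. For large $C$ we therefore have
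\begin{equation}
37L\le\kappa,\qquad L\le J^5G,\qquad L\le J^5T^2 .
\label{eq:params}
\end{equation}
Numerical inequalities that hold for all large $J$ are used without comment.

We use the smoothed maximum
\[
\sm(y)=\max\Big\{p^\top y-\tfrac12\|p\|^2:\ p\ge0,\ \textstyle\sum_ip_i=1\Big\}.
\]
It is convex and $1$-smooth. Its gradient is the maximizer $p$, which has the form $p_i=(y_i-\tau(y))_+$ for a unique threshold $\tau(y)$. The following facts are immediate.
\begin{enumerate}[(S1)]
\item $\tau(y)\ge\max_iy_i-1$, $\ \sm(y)=\tau(y)+\frac12\|p\|^2$, and $\max_iy_i-\frac12\le\sm(y)\le\max_iy_i$.
\item Appending entries that are at most $\tau(y)$ changes neither $\sm$ nor $\tau$, and pads $p$ with zeros.
\item If $h(x)=\sm(y(x))$ for a differentiable map $y$, and $p=\nabla\sm(y(x))$, then
\[
0\le D_h(x,x')-\sum_ip_iD_{y_i}(x,x')\le\tfrac12\|y(x')-y(x)\|^2 .
\]
\end{enumerate}

\subsection{One Block}
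A block has coordinates $x_0$ and $x_{k,s}$, for scales $1\le k\le J$ and times $1\le s\le T$. A sequence of points $a^1,\ldots,a^T$ is \emph{legal} if $a^t_{k,s}=0$ whenever $s\ge t$. Consider a rule that assigns a function to each legal sequence. We call it \emph{online} if the value and gradient at $a^t$ depend only on $a^1,\ldots,a^t$, and this gradient vanishes in all coordinates $(k,s)$ with $s>t$.

\begin{lemma}
\label{lem:block}
There is an online rule producing a function $\Psi$ with the following properties. Here $K$ is a symmetric matrix that depends on the whole sequence and takes at most $J(T+1)^T$ values.
\begin{enumerate}[(a)]
\item For all $x,x'$: $\ \|\nabla\Psi(x)\|^2\le L\delta$ and $-\frac12\|x'-x\|^2\le D_\Psi(x,x')\le2L\|x'-x\|^2$.
\item $\Psi(x)\le-Ax_0$ if all $x_{k,s}$ vanish, and $\Psi(a^t)\ge-Aa^t_0-\delta$ for all $t$.
\item $I\preceq K\preceq J^{25J}I$, and $\|x\|_K^2\ge(Ax_0)^2/\delta$ for all $x$.
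\item For all $t$: $\ \nabla\Psi(a^t)^\top Ka^t\ge\Psi(a^t)-\delta-\frac12\|a^t\|_K^2+\frac1{8L}\|\nabla\Psi(a^t)\|_K^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the construction.} For each scale put
\[
r_k=\frac{J^{-12k}}{\sqrt{LT}},\qquad\Delta_k=Lr_k^2=\frac{J^{-24k}}T,\qquad\varrho_k=J^5T^{3/2}r_k .
\]
Let $\|x\|_{<k}$ be the norm of the coordinates $(j,s)$ with $j<k$. Let $\chi$ equal $1$ on $[0,1]$, equal $\frac12(1-\cos\pi u)$ at $u\in[1,2]$, and vanish on $[2,\infty)$. Define the bumps
\[
\chi_{k,i}(x)=\chi\big(\|x-a^i\|_{<k}/\varrho_k\big).
\]
Each bump is $2/\varrho_k$-Lipschitz and has a $5/\varrho_k^2$-Lipschitz gradient.

We build sets $N_k\subset\{1,\ldots,T\}$ in order of time. Write
\[
n_{k,t}(x)=\sum_{i\in N_k,\,i\le t}\chi_{k,i}(x),\qquad
y_{k,s}(x)=\frac{x_{k,s}}{r_k}-n_{k,s-1}(x)-T\big(1-\chi_{k,s}(x)\big).
\]
Put $1\in N_k$. For $t>1$, put $t\in N_k$ if and only if
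\begin{equation}
\tau\big((y_{k,s}(a^t))_{s\in N_k,\,s<t}\big)<-n_{k,t-1}(a^t).
\label{eq:trigger}
\end{equation}
Finally set
\[
\psi_k(x)=\Delta_k\sm\big((y_{k,s}(x))_{s\in N_k}\big),\qquad\Psi(x)=-Ax_0+\sum_k\psi_k(x).
\]

If $t\in N_k$, legality gives $y_{k,t}(a^t)=-n_{k,t-1}(a^t)=1-n_{k,t}(a^t)$. Using (S1) in this case, and the failure of \eqref{eq:trigger} otherwise, we obtain
\begin{equation}
\tau\big((y_{k,s}(a^t))_{s\in N_k,\,s\le t}\big)\ge-n_{k,t}(a^t)\ge-T .
\label{eq:floor}
\end{equation}
A later piece $s>t$ has $y_{k,s}(a^t)\le-n_{k,t}(a^t)$. By (S2) it does not affect the threshold, value or gradient at $a^t$. So the rule is online.

By (S1) and \eqref{eq:floor}, $\sum_k\psi_k(a^t)\ge-T\sum_k\Delta_k\ge-\delta$. Also $y_{k,s}(x)\le x_{k,s}/r_k$. This proves (b).

\emph{Step 2: derivatives.} The bump terms in $y_{k,s}$ have total weight at most $2T$. Hence
\begin{equation}
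\nabla\psi_k(x)=Lr_k\,p^k+w^k,\qquad\|w^k\|\le\frac{4T\Delta_k}{\varrho_k}=\frac{4Lr_k}{J^5\sqrt T}.
\label{eq:grad}
\end{equation}
Here $p^k$ is the gradient of $\sm$, placed on the coordinates $(k,s)$ with $s\in N_k$. The vector $w^k$ is supported on the scales $j<k$. Thus $\|\nabla\Psi\|^2\le A^2+16L\Delta_1\le L\delta$.

Let $z=x'-x$, and let $z_k$ be its part at scale $k$. By \eqref{eq:params},
\[
\Delta_k|D_{y_{k,s}}(x,x')|\le\frac{5T\Delta_k}{\varrho_k^2}\|z\|^2\le\frac5{J^5}\|z\|^2 .
\]
Moreover,
\[
\frac{\Delta_k}2\sum_{s\in N_k}\big(y_{k,s}(x')-y_{k,s}(x)\big)^2\le L\|z_k\|^2+\frac{16T^3\Delta_k}{\varrho_k^2}\|z\|^2=L\|z_k\|^2+\frac{16L}{J^{10}}\|z\|^2 .
\]
Applying (S3) and summing over $k$ completes (a).

\emph{Step 3: a bound for active pieces.} For $s\in N_k$ define
\[
B_k(s)=\{i\in N_k:\ \|a^i-a^s\|_{<k}\le4\varrho_k\}.
\]
We claim that at each point $a^t$,
\begin{equation}
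p^k_s>0\quad\Longrightarrow\quad a^t_{k,s}/r_k\ge-|B_k(s)| .
\label{eq:active}
\end{equation}
Indeed, $y_{k,s}(a^t)$ exceeds the threshold. So \eqref{eq:floor} gives $a^t_{k,s}/r_k\ge-n_{k,t}(a^t)+T(1-\chi_{k,s}(a^t))$. If $\chi_{k,s}(a^t)=0$, the right side is nonnegative. Otherwise every $i\in N_k$ with $\chi_{k,i}(a^t)>0$ lies in $B_k(s)$, and so $n_{k,t}(a^t)\le|B_k(s)|$.

\emph{Step 4: a fine neighborhood contains few coarse pieces.} We claim that
\begin{equation}
|B_k(s)\cap N_j|\le\Gamma:=2+T/J^3\qquad\text{for } j<k .
\label{eq:packing}
\end{equation}
Let $E=B_k(s)\cap N_j$ have $m\ge2$ elements, and let $t=\max E$. The points indexed by $E$ are within $8\varrho_k\le\varrho_j$ of each other in $\|\cdot\|_{<k}$. Hence $\chi_{j,i}(a^t)=1$ for $i\in E$.

Condition \eqref{eq:trigger} held at scale $j$ and time $t$. By (S1), each $i\in E$ with $i<t$ has $y_{j,i}(a^t)<1-n_{j,t-1}(a^t)$. This implies
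\[
a^t_{j,i}/r_j<1-\#\{i'\in E:\ i\le i'<t\}.
\]
These coordinates all vanish at $a^{\min E}$, by legality. Therefore
\[
(8\varrho_k)^2\ge r_j^2\sum_{q=0}^{m-2}q^2\ge r_j^2(m-2)^3/3 .
\]
So $m-2\le6(\varrho_k/r_j)^{2/3}\le6TJ^{-14/3}\le T/J^3$.

\emph{Step 5: one scale is neglected.} We claim that some $k$ satisfies
\begin{equation}
\sum_{s\in N_k}|B_k(s)|\le G .
\label{eq:count}
\end{equation}
The sum counts ordered pairs $(s,i)$ with $i\in B_k(s)$, and this relation is symmetric. Let $\nu_k(i)=\#\{j<k:i\in N_j\}$ and $T_k=\#\{i\in N_k:\nu_k(i)=0\}$. Then $\sum_kT_k\le T$, and at most $T_k^2$ pairs have $\nu_k(s)=\nu_k(i)=0$.

Every other pair has $\nu_k(i)\ge\max\{1,\nu_k(s)\}$, after a swap if necessary. By \eqref{eq:packing}, $\sum_{i\in B_k(s)}\nu_k(i)\le J\Gamma$. So the number of these other pairs is at most
\[
U_k=2J\Gamma\sum_{s\in N_k}\frac1{\max\{1,\nu_k(s)\}} .
\]
For fixed $s$, the numbers $\nu_k(s)$ are distinct as $k$ ranges over the scales with $s\in N_k$. Thus $\sum_kU_k\le2J\Gamma T(2+\ln J)$. By Markov's inequality, some $k$ has both $T_k\le3T/J$ and $U_k\le6\Gamma T(2+\ln J)$. For this $k$ we get $T_k^2+U_k\le G$.

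\emph{Step 6: the matrix.} Fix the first $k$ satisfying \eqref{eq:count}. Put $g_s=|B_k(s)|+G/T\ge1$, so that $\sum_{s\in N_k}g_s\le2G$. Define $K=I+\frac\delta3K_0$, where
\[
\|x\|_{K_0}^2=\frac1{\Delta_k}\Big[\sum_{s\in N_k}\frac{x_{k,s}^2}{g_s}+\frac{\sigma(x)^2}G\Big],\qquad
\sigma(x)=\sum_{s\in N_k}x_{k,s}+\frac{Lr_k}Ax_0 .
\]
This matrix is determined by $k$ and the numbers $|B_k(s)|$, so it takes at most $J(T+1)^T$ values. Since $L\Delta_k\le T$,
\[
\|K_0\|\le\frac{3T}{\Delta_kG}\le J^{24J+2}.
\]
Applying the Cauchy--Schwarz inequality to $Lr_kx_0/A=\sigma(x)-\sum_sx_{k,s}$ gives $\|x\|_{K_0}^2\ge Lx_0^2/(3GA^2)$. By the definition of $L$, (c) follows.

At the point $a=a^t$, write $\nabla\Psi(a)=u+w$, where $w=\sum_jw^j$ as in \eqref{eq:grad}. Then $u_0=-A$ and $u_{k,s}=Lr_kp^k_s$, so $\sigma(u)=0$. Using \eqref{eq:active},
\[
u^\top K_0a=\sum_{s\in N_k}p_s^k\,\frac{a_{k,s}/r_k}{g_s}\ge-1,\qquad\|u\|_{K_0}^2=L\sum_{s\in N_k}\frac{(p^k_s)^2}{g_s}\le L .
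\]
Only the terms $w^j$ with $j>k$ are seen by $K_0$, and $\sum_{j>k}r_j\le r_k$. So
\[
\|w\|_{K_0}^2\le\frac{3T}{\Delta_kG}\cdot\frac{16L\Delta_k}{J^{10}T}=\frac{48L}{J^{10}G}\le1 .
\]
Hence $\nabla\Psi(a)^\top K_0a\ge-\frac32-\frac12\|a\|_{K_0}^2$ and $\|\nabla\Psi(a)\|_{K_0}^2\le4L$. By (a) and $\Psi(0)\le0$, we also have $\nabla\Psi(a)^\top a\ge\Psi(a)-\frac12\|a\|^2$. Adding these bounds,
\[
\nabla\Psi(a)^\top Ka\ge\Psi(a)-\tfrac\delta2-\tfrac12\|a\|_K^2,\qquad\|\nabla\Psi(a)\|_K^2\le4L\delta .
\]
This proves (d).
\end{proof}

\subsection{Blocks in Series}
Let $N=1+S(1+JT)$. Write $x\in\Real^N$ as $(x_{\rm in},x^{(1)},\ldots,x^{(S)})$, with one input coordinate and $S$ blocks. Given a sequence $a^1,\ldots,a^T$ that is legal in each block, let $\Psi_i$ and $K_i$ be produced by Lemma~\ref{lem:block} in block $i$. Define
\[
F(x)=\|x\|^2+\delta\,\sm\Big(\big(\Psi_i(x^{(i)})/\delta-4i\big)_{i\le S}\Big),\qquad
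\Sigma=\operatorname{diag}(1,K_1,2K_2,\ldots,2^{S-1}K_S).
\]
This rule is again online, and $I\preceq\Sigma\preceq J^{26J}I$.

\begin{lemma}
\label{lem:series}
The function $F$ is convex and $16L$-smooth, and $\|\nabla F(x)\|\le\sqrt L$ for $\|x\|\le10$. For every $t$, the point $a=a^t$ and the gradient $u=\nabla F(a)$ satisfy
\begin{equation}
u^\top\Sigma a-\frac14\|a\|_\Sigma^2-\frac1{16L}\|u\|_\Sigma^2\ \ge\ \min\{\delta,\ F(a)+2\delta\}.
\label{eq:key}
\end{equation}
\end{lemma}
\begin{proof}
By (S3) and Lemma~\ref{lem:block}(a), $\frac12\|x'-x\|^2\le D_F(x,x')\le(1+\frac52L)\|x'-x\|^2$. Also $\|\nabla F(x)\|\le2\|x\|+\sqrt{L\delta}$. This gives the first claims.

Write $u=2a+\sum_iq_i\nabla\Psi_i$, where $q$ is the gradient of $\sm$, and abbreviate $\Psi_i=\Psi_i(a^{(i)})$. Lemma~\ref{lem:block}(d) and $q_i\ge q_i^2$ give
\[
u^\top\Sigma a\ge\frac12\|a\|_\Sigma^2+\frac1{8L}\|u-2a\|_\Sigma^2+\sum_iq_i\big[\|a\|_\Sigma^2+2^{i-1}(\Psi_i-\delta)\big].
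\]
The first two terms add up to at least $\frac14\|a\|_\Sigma^2+\frac1{16L}\|u\|_\Sigma^2$. It remains to bound the bracket when $q_i>0$.

If $i=1$, then (S1) gives $F(a)\le\|a\|^2+\Psi_1-3\delta$. So the bracket is at least $F(a)+2\delta$.

If $i\ge2$, then (S1) gives $\Psi_{i-1}\le\Psi_i-3\delta$. Put $y=2\delta-\Psi_i$. Lemma~\ref{lem:block}(b) gives $Aa_0^{(i-1)}\ge y$, and then (c) gives $\|a\|_\Sigma^2\ge2^{i-2}y_+^2/\delta$. So the bracket is at least
\[
2^{i-1}\Big(\frac{y_+^2}{2\delta}-y+\delta\Big)\ge2^{i-2}\delta\ge\delta .
\]
\end{proof}

\subsection{Two Correlated Runs}
Let $\omega(x)=2\sqrt L\,(\sqrt{1+\|x\|^2}-3)$. The hard function will have the form
\begin{equation}
\phi(x)=\sm\big(0,\ \tilde F(x)-1,\ \omega(x)\big)+\tfrac12 ,
\label{eq:phi}
\end{equation}
with $\tilde F$ constructed below.

We first define a simulated run, driven by a matrix $Z\in\Real^{d\times N}$ with independent $\mathcal N(0,1/d)$ entries. Give the coordinates $(k,s)$ of every block the time $s$, and give the remaining coordinates the time $0$. The run produces points $x^1,\ldots,x^T$ and a matrix $V\in\Real^{d\times N}$ with orthonormal columns, as follows.
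\begin{itemize}
\item Columns are built in order of time. A column of time $s$ is the corresponding column of $Z$, orthogonalized against the earlier columns of $V$ and against $x^1,\ldots,x^s$, and then normalized.
\item The method receives $g=\frac12\|\cdot\|^2$ and the input column of $V$ as its vector $b$.
\item If its $t$-th point has norm at most $10$, call it $x^t$. Otherwise put $x^t=0$. Set $a^t=V^\top x^t$. This sequence is legal, and $a^t$ depends only on columns of time less than $t$. Let $F_t=F(a^t)$ and $u^t=\nabla F(a^t)$.
\item If the point has norm at most $10$, answer with the value and gradient of \eqref{eq:phi}, computed as if $\tilde F(x^t)=F_t$ and $\nabla\tilde F(x^t)=Vu^t$. Otherwise answer with the value and gradient of $\omega$.
\end{itemize}
The run is well defined because the rule for $F$ is online.

Put $\zeta=\eta^2/4$ and $\xi=c_1\zeta\delta/\sqrt L$, with a small absolute constant $c_1$. The data $(a^t,F_t,u^t)_{t\le T}$ have entries of size $O(\sqrt L)$. Partition their range into cubes of diameter $\xi$. The \emph{type} of a run consists of the cube containing its data, together with its matrix $\Sigma$. The logarithm of the number of types is polynomial in $\kappa/\eta$. So some type has probability $\pi$ with $\ln(1/\pi)$ polynomial in $\kappa/\eta$, independently of $d$. Fix this type, and let $\Sigma$ be its matrix. Set
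\[
\bar L=32L,\qquad R=I-\zeta\Sigma .
\]
The assumption on $\eta$ and \eqref{eq:params} give $\zeta\|\Sigma\|\le1/(4\bar L)$.

Let $Y,W,W'$ be independent copies of $Z$. Drive two runs by
\[
Z=YR^{1/2}+W(I-R)^{1/2},\qquad Z'=YR^{1/2}+W'(I-R)^{1/2},
\]
and use primes for the second run. Both matrices have the original law, and given $Y$ they are independent and identically distributed. By Jensen's inequality, both runs have the chosen type with probability at least $\pi^2$.

Let $\cU$ be the span of $x^1,\ldots,x^T$ and the columns of $V$. Its dimension is at most $2N$, and it depends only on $Z$. The matrix $Z'-ZR$ is independent of $Z$, and its rows are independent Gaussian vectors with covariance $(I-R^2)/d$. Each column of $Z$ is also independent of the subspace against which it is orthogonalized, and that subspace has dimension at most $2N$. Gaussian tail bounds therefore give
\[
\|V-Z\|\le\xi,\qquad\|(Z'-ZR)^\top y\|\le\xi\|y\|\quad\text{for all }y\in\cU,
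\]
and the same statements with the runs exchanged, except with probability $CN^2\exp(-cd\xi^2/N^2)$. This is less than $\pi^2$ when $d\ge(\kappa/\eta)^C$.

Fix an outcome in which these bounds hold and both runs have the chosen type. The data of the two runs then agree to within $\xi$, and
\begin{equation}
\|V'^\top y-RV^\top y\|\le3\xi\|y\|\ \ (y\in\cU),\qquad
\|V^\top y-RV'^\top y\|\le3\xi\|y\|\ \ (y\in\cU').
\label{eq:corr}
\end{equation}

\subsection{One Function for Both Runs}
Define affine functions on $\Real^N$ by
\[
m_s(z)=F_s+(u^s)^\top(z-a^s)+\frac{\|u^s\|^2}{2\bar L},
\]
and define $m'_s$ in the same way from the second run. On $\Real^d$ put
\[
h(y)=\max_s\,\max\{m_s(V^\top y),\,m'_s(V'^\top y)\},\qquad
\tilde F(x)=\min_y\Big[h(y)+\frac{\bar L}2\|x-y\|^2\Big].
\]
Then $\tilde F$ is convex, $\bar L$-smooth and $\sqrt L$-Lipschitz. The function $\omega$ is convex, $2\sqrt L$-smooth and $2\sqrt L$-Lipschitz. By (S3), the function $\phi$ in \eqref{eq:phi} is convex and $37L$-smooth, hence $\kappa$-smooth. By (S1) it is nonnegative.

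\begin{lemma}
\label{lem:glue}
If $F_t\ge-\delta$, then $\tilde F(x^t)=F_t$ and $\nabla\tilde F(x^t)=Vu^t$. If $F_t<-\delta$, then $\tilde F(x^t)\le0$. The same holds for the second run.
\end{lemma}
\begin{proof}
Put $z=a^t-u^t/\bar L$ and $y=x^t-Vu^t/\bar L\in\cU$, so that $V^\top y=z$. Since $F$ is $\bar L/2$-smooth, $D_F(a^s,a^t)\ge\|u^t-u^s\|^2/\bar L$. This rearranges to
\begin{equation}
m_s(z)\le m_t(z)-\frac{\|u^t-u^s\|^2}{2\bar L},\qquad\text{where}\quad m_t(z)=F_t-\frac{\|u^t\|^2}{2\bar L}.
\label{eq:own}
\end{equation}
We have $m_s(Rz)=m_s(z)-\zeta(u^s)^\top\Sigma z$. Young's inequality and \eqref{eq:own} give
\[
m_s(Rz)\le m_t(z)-\zeta(u^t)^\top\Sigma z+\frac{\bar L}2\zeta^2\|\Sigma z\|^2 .
\]
The last term is at most $\frac\zeta8\|z\|_\Sigma^2\le\frac\zeta4\|a^t\|_\Sigma^2+\frac\zeta{\bar L}\|u^t\|_\Sigma^2$. Substituting for $z$ and using \eqref{eq:key},
\[
m_s(Rz)\le m_t(z)-\zeta\min\{\delta,F_t+2\delta\}.
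\]
By \eqref{eq:corr} and the agreement of the data, $|m'_s(V'^\top y)-m_s(Rz)|=O(\xi\sqrt L)$. This is at most $\zeta\delta$ for small $c_1$. Together with \eqref{eq:own}, we obtain
\[
h(y)\le m_t(z)+\zeta\,(-F_t-\delta)_+ .
\]
If $F_t\ge-\delta$, then $h(y)=m_t(V^\top y)$. So $Vu^t=\bar L(x^t-y)$ is a subgradient of $h$ at $y$, and $y$ attains the minimum defining $\tilde F(x^t)$. This gives the first claim. If $F_t<-\delta$, then $\tilde F(x^t)\le F_t+\zeta(-F_t-\delta)\le0$. The second run is symmetric.
\end{proof}

Let $a^\circ\in\Real^N$ have input coordinate $1$, coordinate $x_0=2/A$ in every block, and zeros elsewhere. Put $x^\circ=Va^\circ$. Then $\|x^\circ-b\|^2=4S/A^2=0.01$. By Lemma~\ref{lem:block}(b), both $F(a^\circ)$ and $F'(a^\circ)$ are at most $1.01-2$.

Convexity gives $m_s\le F+1/64$ and $m'_s\le F'+1/64$. Also $\|V'^\top x^\circ-a^\circ\|\le1/\bar L$ by \eqref{eq:corr}. Hence
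\[
\tilde F(x^\circ)\le h(x^\circ)\le0,\qquad\phi(x^\circ)=0 .
\]
In the same way $\tilde F(0)\le1/64$, so $\phi(0)\le\frac12$ by (S1). Thus $\cG_b(0,0)=\phi(0)-\inf\phi+\frac12\le1$, and likewise for $b'$. Both instances are admissible.

We now check that $\phi$ gives every simulated answer. If $\|x\|\ge10$, then $\tilde F(x)\le\sqrt L(\|x\|+1.1)$ and $\omega(x)\ge\sqrt L(\|x\|+4)$. By (S2), $\phi=\omega$ there. At a point $x^t$ with $F_t\ge-\delta$, the answer is correct by Lemma~\ref{lem:glue}. At a point with $F_t<-\delta$, the middle entry in \eqref{eq:phi} is at most $-1$, both in the simulation and for $\phi$. By (S1) and (S2) it then affects neither the value nor the gradient. So the two simulated runs are the true runs of the method on $(\phi,b)$ and $(\phi,b')$.

\subsection{The Distance between the Outputs}
Accuracy and comparison with $x^\circ$ give
\[
\phi(\hat v(b))+\tfrac12\|\hat v(b)-b\|^2\le\tfrac1{200}+\tfrac1{200}=0.01 .
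\]
So $\|\hat v(b)-b\|\le0.15$, and in particular $x^T=\hat v(b)$. The point $a=a^T$ has $a_{\rm in}\ge0.85$. The corresponding point of the second run is within $\xi$ of $a$. It is therefore nonzero, and $x'^T=\hat v(b')$.

Taking $p=(0.9,0.1,0)$ in the definition of $\sm$ shows that $\phi\ge0.1\tilde F-0.01$. Hence $\tilde F(x^T)\le0.2$, and $F_T\le0.2$ by Lemma~\ref{lem:glue}. On the other hand, (S1) and Lemma~\ref{lem:block}(b) give
\[
F_T\ge\|a\|^2+\Psi_S(a^{(S)})-4S\delta-\tfrac\delta2\ge0.72-Aa_0^{(S)}-0.1-\tfrac32\delta .
\]
It follows that $Aa_0^{(S)}\ge1/3$. By Lemma~\ref{lem:block}(c),
\[
\beta:=a^\top(I-R)a=\zeta\|a\|_\Sigma^2\ge\zeta\,\frac{2^{S-1}}{9\delta}\ge2^S\zeta .
\]

Let $y=(V-V')a$. By \eqref{eq:corr} and the agreement of the data,
\[
\|y\|^2=2\beta+O(\xi),\qquad y^\top(x^T-x'^T)=2\beta+O(\xi),\qquad\|b-b'\|^2=2\zeta+O(\xi).
\]
The last identity uses the fact that the input entry of $\Sigma$ is $1$. For small $c_1$, all three error terms are at most $\zeta/4$. Therefore $\|b-b'\|\le\eta$, and
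\[
\|\hat v(b)-\hat v(b')\|\ge\frac{7\beta/4}{\sqrt{9\beta/4}}\ge\sqrt\beta\ge2^{S/2-1}\eta .
\]
This proves Theorem~\ref{thm:lower}.

\end{document}
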